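# Optimal Local Convergence Rates via Reduction Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduction mapping uses known structure of the minimisers to express some variables of an objective in terms of the others. Markou, Ajanthan and Gould bound the condition number $\kappa_F$ of the reduced problem and reach accuracy $\varepsilon$ in $O(\kappa_F\log(1/\varepsilon))$ iterations, each of which evaluates the mapping and its Jacobian exactly. We sharpen both parts of this result. First, we give the exact worst-case bound on $\kappa_F$. It involves the angles between the feasible and solution manifolds, without which the claimed improvement in conditioning can fail. Second, we determine the local gradient complexity, including its leading constant, for every budget of evaluations of the mapping. About $\frac12\sqrt{\kappa_F}\log(1/\varepsilon)$ gradients and $\log_2\log(1/\varepsilon)$ inexact evaluations suffice, and both counts are optimal for deterministic methods. If the mapping retains all nearby minimisers, each evaluation halves the remaining gap between the unreduced and reduced complexities. A number of evaluations independent of $\varepsilon$ then recovers any fixed fraction of the benefit.

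## 1 Introduction

Symmetry and over-parametrisation often produce a manifold of minimisers, part of whose structure is known in advance. One can exploit this by splitting the variable as $x=(x_1,x_2)$, imposing $x_2=\Psi(x_1)$, and minimising $F(x_1)=f(x_1,\Psi(x_1))$.

Markou, Ajanthan and Gould [1] analyse this construction under the Morse–Bott condition. Their main result (Theorems 1–3, combined in Corollary 3) assumes spectral gaps, non-tangency of the extreme eigenspaces, and a small curvature correction. It asserts that $\kappa_F<\kappa_f$, so that preconditioned gradient descent needs $O(\kappa_F\log(1/\varepsilon))$ iterations rather than $O(\kappa_f\log(1/\varepsilon))$.

Every such iteration evaluates $\Psi$, which typically means solving an inner optimisation problem. This cost can outweigh the gain, and a joint analysis of the two is left open in [1, §4.1]. We therefore ask: *what is the best rate attainable with $m$ evaluations of the reduction mapping?*

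The answer depends on whether the reduction is *faithful*, meaning that it retains every nearby minimiser, or only meets the solution manifold cleanly. In the table, $L=\log(1/\varepsilon)$ and $\eta>0$ is arbitrarily small. The constants $\gamma_f\approx\sqrt{\kappa_f}/2$ and $\gamma_F\approx\sqrt{\kappa_F}/2$ are defined in Section 2.

| Method | Gradient calls | Evaluations of $(\Psi,\mathrm D\Psi)$ |
|---|---|---|
| Preconditioned descent on $F$ [1] | $O(\kappa_FL)$ | $O(\kappa_FL)$, exact |
| Momentum on $F$, at the rates of [3, 4] | $O(\sqrt{\kappa_F}\,L)$ | $O(\sqrt{\kappa_F}\,L)$, exact |
| This paper, clean reductions | $(1+\eta)\gamma_FL$ | $\log_2L$, inexact |
| This paper, faithful reductions | $(1+\eta)\big[\gamma_F+2^{-m}(\gamma_f-\gamma_F)\big]L$ | any $m$, inexact |

### 1.1 Contributions

- Theorem 1 gives sharp bounds on the local constants of the reduced problem. It recovers the formulas of [1] for faithful reductions and corrects them otherwise. Appendix A shows that the correction is needed.
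- Theorem 2 proves the last two rows of the table, for $C^2$ objectives and mappings. It needs no spectral gap, non-tangency or small-curvature hypothesis.
- Theorem 3 gives matching lower bounds for all deterministic algorithms and all budgets $m$.
- Corollary 1 separates the two kinds of reduction. A faithful reduction helps from its first evaluation. A general one needs $\log_2\log(1/\varepsilon)-O(1)$ evaluations before it improves the worst-case rate.

### 1.2 Related Work

For $C^2$ functions, the Morse–Bott and local Polyak–Łojasiewicz conditions are equivalent [2]. Local acceleration under these conditions is known for the heavy-ball method [3] and, with only $C^2$ smoothness, for Nesterov's method [4]. The square root in our gradient count is therefore expected. For variable projection [5], improved conditioning follows from Schur complement bounds [6]. The angles in Theorem 1 are familiar from alternating projections [7].

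Our algorithm combines two classical devices: Chebyshev step sizes [8] and minimisation over linearised constraints, which converges quadratically in the regular case [9]. Counting two oracles separately is the idea behind gradient sliding [10] and optimal min-min methods [11]. The closest budgeted results trade gradients against Hessians in the search for stationary points [12, 13, 14], where the complexity is polynomial in $1/\varepsilon$.

Our lower bounds use the quadratic chains and resisting oracles of [15, 16, 17]. A chain whose coordinates decay by repeated squaring underlies the $\log\log$ lower bound for second-order methods in [18]. Our additions are a chain whose conditioning changes in response to evaluations, and a quadratic mapping that conceals its unexplored part. To our knowledge, the resulting trade-offs are new.

## 2 Setup, Notation, and Preliminaries

Let $f:\mathbb R^{n_1}\times\mathbb R^{n_2}\to[0,\infty)$ be $C^2$, with solution set $\mathcal S=\{f=0\}$. Write $H_z=\nabla^2f(z)$ and $u_+=\max\{u,0\}$. We call $f$ *Morse–Bott* at $z\in\mathcal S$ if $\mathcal S$ is a $C^1$ submanifold near $z$ and $\ker H_z=\mathrm T_z\mathcal S$.

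### 2.1 Clean and Faithful Reductions

Let $\Psi:\mathbb R^{n_1}\to\mathbb R^{n_2}$ be $C^2$, let $\mathcal M$ be its graph, and put $\mathcal Z=\mathcal S\cap\mathcal M$. For $z\in\mathcal Z$, let $V_z=\mathrm T_z\mathcal M$, with orthogonal projector $P_z$. Write $H_z|V_z$ for the operator $P_zH_z$ on $V_z$.

Since $\nabla f(z)=0$, this operator is the Hessian of $F$ in the pullback metric $I+\mathrm D\Psi^\top\mathrm D\Psi$ used in [1]. Since $H_z\succeq0$, its kernel is $V_z\cap\ker H_z$.

After translating and rescaling, we take the starting point to be $0$ and the working neighbourhood $\mathcal N$ to be the open unit ball. The *data* are constants $0<\mu_f<\beta_f$, $0<\mu_F<\beta_F$ and $Q>0$, together with a nondecreasing function $\omega$ with $\omega(0+)=0$.

**Assumption 1 (Standing Assumptions).**

1. **(Regularity)** $\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(\|x-x'\|)$ on $\mathcal N$. Also $\|\mathrm D\Psi\|\le Q$ and $\|\mathrm D^2\Psi\|\le Q$ on the unit ball of $\mathbb R^{n_1}$.
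2. **(Full problem)** At each $z\in\mathcal S\cap\mathcal N$, $f$ is Morse–Bott and the positive eigenvalues of $H_z$ lie in $[\mu_f,\beta_f]$.
3. **(Reduced problem)** Near each $z\in\mathcal Z\cap\mathcal N$, the set $\mathcal Z$ is a $C^1$ submanifold with $\mathrm T_z\mathcal Z=\mathrm T_z\mathcal S\cap V_z$. The positive eigenvalues of $H_z|V_z$ lie in $[\mu_F,\beta_F]$.

The first sentence of item 3 is the clean intersection hypothesis of [1, Assumption 3].

**Definition 1 (Clean and Faithful Instances).** A pair $(f,\Psi)$ satisfying Assumption 1 is *clean*. It is *faithful* if also $\mathcal S\cap\mathcal N\subset\mathcal M$.

For example, a reduction is faithful if $\Psi(x_1)$ is the unique minimiser of $f(x_1,\cdot)$, or if $\mathcal M$ passes through the only minimiser in $\mathcal N$.

For $\bullet\in\{f,F\}$, set
$$\kappa_\bullet=\frac{\beta_\bullet}{\mu_\bullet},\qquad \rho_\bullet=\frac{\sqrt{\kappa_\bullet}-1}{\sqrt{\kappa_\bullet}+1},\qquad \gamma_\bullet=\frac1{\log(1/\rho_\bullet)}.$$
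Then $\gamma_\bullet\le\sqrt{\kappa_\bullet}/2$, with asymptotic equality as $\kappa_\bullet\to\infty$.

### 2.2 The Oracle Model

A *gradient call* returns $(f(x),\nabla f(x))$ at any chosen $x$. An *evaluation* returns $(\Psi(x_1),\mathrm D\Psi(x_1))$ at any chosen $x_1$. An iteration of the method in [1] uses one of each.

**Definition 2 (Budgeted Complexity).** Consider deterministic algorithms that make at most $m$ evaluations. Let $N_{\rm clean}(m,\delta,\varepsilon)$ be the least number of gradient calls with which such an algorithm returns $x$ with $\operatorname{dist}(x,\mathcal S)\le\varepsilon$, on every clean instance in every dimension with $\operatorname{dist}(0,\mathcal Z)\le\delta$. Define $N_{\rm faith}$ likewise for faithful instances.

**Notation.** We write $L_0=\log(1/\delta)$, $L=\log(1/\varepsilon)$, and
$$\mathcal T(u)=\gamma_F(L-L_0)+(\gamma_f-\gamma_F)\,u_+ .$$
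This is the cost of gaining $L-L_0$ units of logarithmic accuracy when $u_+$ of them are gained at the unreduced rate.

## 3 Main Results

We first compare the constants of $F$ with those of $f$. We then give the algorithm and the lower bounds.

### 3.1 Sharp Constants for the Reduced Problem

**Theorem 1 (Sharp Smoothness and Morse–Bott Constants).** *Let $f$ be Morse–Bott at $z\in\mathcal Z$. Let $\mu<\beta$ be the extreme positive eigenvalues of $H_z$, and let $\Delta_{\min},\Delta_{\max}$ be their distances to the nearest other positive eigenvalues. Suppose that $\|P_ze\|^2\le c<1$ for every unit eigenvector $e$ of $\mu$ or $\beta$.*

*Let $W\ne\{0\}$ be the orthogonal complement of $V_z\cap\mathrm T_z\mathcal S$ in $V_z$. Let $s_-$ and $s_+$ be the minimum and maximum of $\operatorname{dist}(v,\mathrm T_z\mathcal S)^2$ over unit vectors $v\in W$. Then the positive eigenvalues of $H_z|V_z$ lie in*
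$$\Big[\ \mu s_-+\Delta_{\min}(s_--c)_+\ ,\ \ \beta s_+-\Delta_{\max}(s_+-c)_+\ \Big].\tag{1}$$
*For all parameter values with $\mu+\Delta_{\min}\le\beta-\Delta_{\max}$, one quadratic $f$ with $\Psi\equiv0$ attains both endpoints.*

The proof is a Rayleigh quotient calculation, given in Appendix B.1.

For a faithful reduction, $\mathrm T_z\mathcal S\subset V_z$, so $s_-=s_+=1$. The interval (1) becomes $[\mu+\Delta_{\min}(1-c),\ \beta-\Delta_{\max}(1-c)]$, as in [1, Theorems 1 and 3]. If $s_+<1$, the upper endpoint is strictly smaller than the one in [1]. If $s_-<1$, the lower endpoint stated there can fail, and $\kappa_F/\kappa_f$ can be arbitrarily large.

### 3.2 Accelerated Rates from Few Inexact Evaluations

Given $\eta\in(0,1)$, fix an integer $q$ so large that, for $\bullet\in\{f,F\}$,
$$\theta_\bullet:=3\rho_\bullet^{\,q}\le\tfrac12,\qquad \frac q{\log(1/\theta_\bullet)}\le(1+\eta/2)\gamma_\bullet.\tag{2}$$
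A *block* with projector $P$ and interval $[\mu,\beta]$ consists of the $q$ steps
$$x\leftarrow x-\alpha_jP\nabla f(x),\qquad \alpha_j^{-1}=\frac{\beta+\mu}2+\frac{\beta-\mu}2\cos\frac{(2j-1)\pi}{2q},\qquad j=1,\dots,q.$$
Blocks are grouped into two kinds of stage. Each lowers an error radius from $a$ to $b\le a$.

- **Free stage.** Run $\lceil\log(a/b)/\log(1/\theta_f)\rceil$ blocks with $P=I$ and interval $[\mu_f,\beta_f]$.
- **Reduced stage** (allowed if $b\ge L_0a^2$). Make one evaluation at the current $x_1$, obtaining $\psi$ and $J$ with
$$\|\psi-\Psi(x_1)\|\le a^2,\qquad\|J-\mathrm D\Psi(x_1)\|\le a.\tag{3}$$
Move to $(x_1,\psi)$. Run $\lceil\log(L_0a/b)/\log(1/\theta_F)\rceil$ blocks with interval $[\mu_F,\beta_F]$, where $P$ is the orthogonal projector onto the graph of $J$.

Applying $P$ needs one factorisation of $I+J^\top J$ for the whole stage.

**Theorem 2 (Upper Bounds).** *For all data and $\eta\in(0,1)$ there is $\delta_*>0$ such that the following hold for all $\delta\le\delta_*$, $\varepsilon\le\delta^2$ and $m\ge0$.*

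1. *On every clean instance with $\operatorname{dist}(0,\mathcal Z)\le\delta$, a point within $\varepsilon$ of $\mathcal Z$ can be found with at most $(1+\eta)\gamma_F(L-L_0)$ gradient calls and $\lceil\log_2(L/L_0)\rceil+1$ evaluations.*
2. *If $\kappa_F\le\kappa_f$, then*
$$N_{\rm clean}\le(1+\eta)\,\mathcal T\big(L-(1-\eta)2^mL_0\big),\qquad N_{\rm faith}\le(1+\eta)\,\mathcal T\big(2^{-m}L-L_0\big).$$

*In all cases, evaluations of accuracy (3) suffice.*

**Proof Sketch of Theorem 2.** A linearisation made at distance $a$ from $\mathcal Z$ misses the nearby points of $\mathcal Z$ by $O(a^2)$. It therefore supports the reduced rate until the number of correct digits has doubled. In the clean case we spend the evaluations first. In the faithful case free stages also approach $\mathcal Z$, so we save the evaluations for the end, where doubling is worth most. The full proof is in Appendix B.2.

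### 3.3 Matching Lower Bounds

By the Rayleigh quotient bounds behind Theorem 1, the data can always be chosen with $\beta_F\le\beta_f$. For faithful instances they can also be chosen with $\mu_F\ge\mu_f$.

**Theorem 3 (Lower Bounds).** *Suppose that $\beta_F\le\beta_f$ and $\kappa_F\le\kappa_f$. For every $\eta\in(0,1)$ there is $\delta_*>0$ such that, for all $\delta\le\delta_*$, $\varepsilon\le\delta^2$ and $m\ge0$,*
$$N_{\rm clean}\ge(1-\eta)\,\mathcal T\big(L-(1+\eta)2^mL_0\big).$$
*If also $\mu_F\ge\mu_f$, then*
$$N_{\rm faith}\ge(1-\eta)\,\mathcal T\big(2^{-m}L-L_0\big).$$
*Both bounds hold with exact evaluations, and with $f$ and $\Psi$ polynomials of degree at most two.*

**Proof Sketch of Theorem 3.** The objective is a chain that reveals one coordinate of the minimiser per gradient call. Its links are either slow and placed in $x_2$, or fast and placed in $x_1$. When the algorithm evaluates $\Psi$ at error level $\sigma$, the adversary inserts fast links until the level is about $\sigma^2$. The remaining slow links are then small enough to be hidden by a quadratic term of $\Psi$ with bounded coefficient. In the clean case, a second chain inside $\Psi$ prevents the algorithm from gaining by postponing its evaluations. The full proof is in Appendix B.3.

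## 4 Convergence Rate Results and Discussion

Dividing the bounds by $L$ and letting $\varepsilon\to0$ gives the following.

**Corollary 1 (The Value of an Evaluation).** *Let $[\mu_F,\beta_F]\subsetneq[\mu_f,\beta_f]$. Fix $\eta\in(0,1)$ and a sufficiently small $\delta$, and let $\varepsilon\to0$.*

- *For fixed $m$, every limit point of $N_{\rm faith}/L$ lies within a factor $1\pm\eta$ of*
$$\gamma_F+2^{-m}(\gamma_f-\gamma_F).$$
- *If $2^m=o(L)$, then $\liminf N_{\rm clean}/L\ge(1-\eta)\gamma_f$.*
- *If $m\ge\log_2L$, every limit point of $N_{\rm clean}/L$ lies within a factor $1\pm\eta$ of $\gamma_F$.*

For a faithful reduction, $\lceil\log_2(\gamma_f/\gamma_F)\rceil\approx\frac12\log_2(\kappa_f/\kappa_F)$ evaluations thus come within a factor of about two of what unlimited evaluations achieve, at every accuracy. As $\varepsilon\to0$, this number is also necessary, up to an additive constant. For a general clean reduction, no fixed number of evaluations improves the leading constant.

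**Remark 1 (Inner and Outer Costs Add).** Suppose that an evaluation of accuracy (3) costs at most $w\log(1/a)$, as with a linearly convergent inner solver. In the schedules of Appendix B.2, $\log(1/a)$ is at most twice the starting level of the stage. These levels double and never exceed $L$. All evaluations together therefore cost at most $4wL$, and the total cost is $O\big((\sqrt{\kappa_F}+w)\log(1/\varepsilon)\big)$.

### 4.1 Limitations and Future Directions

The results are local. The radius $\delta_*$ is independent of the dimension, but depends on $\eta$ and the data. The algorithm uses the spectral bounds and $\delta$ as inputs.

The lower bounds concern deterministic algorithms, in a dimension that grows with the number of calls. The faithful construction reacts to the timing of evaluations, so it does not settle the randomised case. An evaluation returns a full Jacobian, and a model that charges for each Jacobian–vector product may have a different trade-off.

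## 5 Conclusion

The position of the feasible manifold relative to the solution manifold controls both the benefit of a reduction and the cost of obtaining it. The angles between them determine the sharp conditioning bounds. Containment determines whether a constant number of evaluations gives a speed-up, or whether about $\log_2\log(1/\varepsilon)$ are required.

## A An Introductory Example

For $0<t<1/2$ and $x_1=y$, $x_2=w$ in $\mathbb R^2$, take $\Psi\equiv0$ and
$$f(y,w)=\Big(\tfrac12y_1+\tfrac{\sqrt3}2w_1\Big)^2+\tfrac12\Big(ty_2+\sqrt{1-t^2}\,w_2\Big)^2 .$$
The Hessian has eigenvalues $2,1,0,0$, so $\kappa_f=2$ and both spectral gaps equal $1$. The unit eigenvectors of $2$ and $1$ have projections of norm at most $1/2$ on $\mathcal M$. The planes $\mathcal M$ and $\mathcal S$ meet transversally at $0$.

The hypotheses of [1, Theorems 1–3] hold, and the stated conclusions are $\mu_F\ge7/4$ and $\kappa_F<2$. However, the pullback metric is Euclidean and $F(y)=\frac14y_1^2+\frac12t^2y_2^2$. Hence $\mu_F=t^2$, and $\kappa_F=1/(2t^2)$ is unbounded as $t\to0$.

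The argument in [1] works within the normal space of $\mathcal S$, but a direction normal to $\mathcal Z$ inside $\mathcal M$ can be almost tangent to $\mathcal S$. Here $s_-=t^2$ and $s_+=c=1/4$, and (1) gives the exact interval $[t^2,1/2]$.

## B Proof of Main Theorems

Throughout, $C$ and its indexed variants denote constants that depend only on the data and $\eta$. The meaning of "small $\delta$" depends only on the same quantities. The supporting lemmas are in Appendix C.

### B.1 Proof of Theorem 1

The kernel of $H_z|V_z$ is $V_z\cap\mathrm T_z\mathcal S$, so it suffices to bound $v^\top H_zv$ for unit $v\in W$. Put $s=\operatorname{dist}(v,\mathrm T_z\mathcal S)^2$.

For a unit extreme eigenvector $e$, we have $\langle v,e\rangle^2=\langle v,P_ze\rangle^2\le c$. The component of $v$ in either extreme eigenspace therefore has squared norm at most $\min\{s,c\}$. The spectral decomposition gives
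$$\mu s+\Delta_{\min}(s-c)_+\le v^\top H_zv\le\beta s-\Delta_{\max}(s-c)_+ .$$
Both bounds are nondecreasing in $s$, which proves (1).

For sharpness, let $f(x)=\frac12x^\top Hx$ with $H=\operatorname{diag}(\beta,\ \beta-\Delta_{\max},\ 0,\ \mu,\ \mu+\Delta_{\min},\ 0)$. Put
$$p(s)=\Big(\sqrt{\min\{s,c\}},\ \sqrt{(s-c)_+},\ \sqrt{1-s}\Big).$$
Let $V$ be spanned by the orthonormal vectors $(p(s_+),0)$ and $(0,p(s_-))$. The hypotheses hold with the prescribed parameters. In this basis $H|V$ is diagonal, and its entries are the endpoints of (1). An orthogonal change of coordinates makes $V$ the graph of $\Psi\equiv0$. ∎

### B.2 Proof of Theorem 2

Define the *level* of a radius $a$ as $\log(1/(L_0a))$. A reduced stage is allowed exactly when it at most doubles the level. We must go from level $h_0=L_0-\log L_0\ge L_0/2$ to level $h=L-\log L_0$.

**Step 1. Schedules.** In the clean case, run reduced stages that double the level, capped at $h$, until $h$ is reached or $m$ evaluations are spent. Finish with a free stage if necessary. The level gained in the free stage is
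$$U=(h-2^mh_0)_+\le\big(L-(1-\eta)2^mL_0\big)_+$$
for small $\delta$. If $m\ge\log_2(L/L_0)+1$, then $2^mh_0\ge L$ and there is no free stage.

In the faithful case, first run a free stage to level $\max\{h_0,2^{-m}h\}$. Then run at most $m$ reduced stages that double the level, capped at $h$. Here
$$U=(2^{-m}h-h_0)_+\le(2^{-m}L-L_0)_++\log L_0 .$$

**Step 2. Validity.** For small $\delta$, the starting radii of successive reduced stages at least halve. The starting radii of all stages thus sum to at most $3\delta$. By Lemma 2 and induction, every stage starts within $3C_2\delta\le1/4$ of the origin and achieves its target radius.

In the faithful schedule, a nearest point of $\mathcal S$ after the free stage lies in $\mathcal N$, and hence in $\mathcal Z$. The hypothesis of the first reduced stage is therefore met.

**Step 3. Cost.** There are at most $\lceil\log_2(h/h_0)\rceil\le2L/L_0$ reduced stages. By (2), the number of gradient calls is at most
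$$(1+\eta/2)\,\mathcal T(U)+C\,\frac{L\log L_0}{L_0}.$$
Since $L\ge2L_0$, each value of $\mathcal T$ in the statement, including $\mathcal T(0)$ in item 1, is at least $\gamma_FL/2$. For small $\delta$, the error term and the extra $\log L_0$ in the faithful bound on $U$ are absorbed by replacing $\eta/2$ with $\eta$. ∎

### B.3 Proof of Theorem 3

Fix an algorithm that succeeds with $N$ gradient calls and $m$ evaluations. We may assume that it respects these budgets whatever answers it receives. Treat its output as one more gradient call, numbered $T\le N+1$. Take $D=2N+m+3$, which is large enough for all the orthogonal choices below.

In Steps 1–4, assume $[\mu_F,\beta_F]\subset[\mu_f,\beta_f]$. We use the chain $g$ and the notation of Appendix C.2, and put $\lambda=\min\{1,(1-r)Q/4\}$.

**Step 1. The faithful instance.** Take $f=g$ on $\mathbb R^D\times\mathbb R^D$, built as the algorithm runs. Call $t$ *marked* if an evaluation occurs between gradient calls $t-1$ and $t$ (before the first call, if $t=1$). Let $k(t)$ be the last marked index smaller than $t$, if there is one.

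At gradient call $t$, declare $t$ fast if it is marked, or if $k(t)$ exists and $\sigma_{t-1}>\lambda\sigma_{k(t)}^2$. Otherwise declare it slow. Choose the unit vector $u_t$ in the corresponding factor, orthogonal to $u_1,\dots,u_{t-1}$ and to all query points so far, including the current one. Here an evaluation at $y$ counts as the query point $(y,0)$.

Regarding each $u_t$ as a vector of its own factor $\mathbb R^D$, define
$$\Psi(y)=\sum_{i\text{ slow}}\sigma_i\,\varphi_i(y)\,u_i,\qquad \varphi_i(y)=\begin{cases}\langle u_{k(i)},y\rangle^2/\sigma_{k(i)}^2&\text{if }k(i)\text{ exists},\\ 1&\text{otherwise.}\end{cases}$$

By Lemma 3(2), the answer to gradient call $t$ is determined when that call is made. Now consider an evaluation at $y$ between calls $t-1$ and $t$. Then $t$ is marked, so every slow $i\ge t$ has $k(i)\ge t$ and $u_{k(i)}\perp y$. The corresponding terms of $\Psi$ vanish at $y$, as do their first derivatives. The other terms are already fixed. All answers are therefore consistent with the final pair $(f,\Psi)$.

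**Step 2. Admissibility.** We have $\mathcal S=\{x^*\}$ and $\varphi_i(x_1^*)=1$, so $x^*\in\mathcal M$. Also $\|x^*\|\le\delta$.

For marked $k$, let $v_k$ be the sum of $\sigma_iu_i$ over slow $i$ with $k(i)=k$. These indices satisfy $\sigma_i\le\lambda\sigma_k^2$, so $\|v_k\|\le\lambda\sigma_k^2/(1-r)$. For unit vectors $p,p'$, Bessel's inequality gives
$$\|\mathrm D^2\Psi[p,p']\|\le\frac{2\lambda}{1-r}\sum_k|\langle u_k,p\rangle\langle u_k,p'\rangle|\le Q .$$
As $\mathrm D\Psi(0)=0$, it follows that $\|\mathrm D\Psi(y)\|\le Q\|y\|$. In particular $\|\mathrm D\Psi(x_1^*)\|\le Q\delta$. For small $\delta$, Lemmas 3(1) and 4 give both spectral conditions, so the instance is faithful.

The output is orthogonal to $u_T$, so its distance from $x^*$ is at least $\sigma_T$. Hence $\sigma_T\le\varepsilon$.

**Step 3. Counting.** Let $T'$ and $X$ be as in Lemma 3(3), and consider only indices up to $T'$. Let $k_1<\dots<k_p$ be the marked ones, so $p\le m$, and put $k_{p+1}=T'+1$.

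Each window $k_j\le t<k_{j+1}$ consists of fast indices followed by slow ones. Its last fast index $t$ either equals $k_j$ or has $\sigma_{t-1}>\lambda\sigma_{k_j}^2$. In both cases,
$$\ell_t\le2\ell_{k_j-1}+C_5,\qquad C_5=3C_4+\log(1/\lambda).$$
If $X_j$ is the sum of the slow increments in the window, then
$$\ell_{k_{j+1}-1}+C_5\le2(\ell_{k_j-1}+C_5)+X_j .$$
All indices before $k_1$ are slow. Iterating gives $L\le2^m(\ell_0+C_5+X)$, that is,
$$X\ge2^{-m}L-L_0-C .$$

Every maximal run of fast indices starts at a marked index. If a slow index follows it, then $\ell$ has at least doubled during the run, because $\lambda\le1$. Since $\ell_0\ge L_0$, there are at most $\log_2(L/L_0)$ such runs. The number of joints is thus at most $2\log_2(L/L_0)+2\le4L/L_0$. Lemma 3(3) now gives the faithful bound.

**Step 4. The clean instance.** For $m=0$ the faithful instance suffices, so let $m\ge1$. Write $x_1=(y,y')$ and $x_2=(w,w')$, with all four parts in $\mathbb R^D$. Fix $\nu\in(0,1]$ with $A_F^2(1+\nu^2)\le\beta_f$, and put
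$$\pi_1=\nu\delta/8,\qquad\pi_{j+1}=\nu\lambda\pi_j^2 .$$
Build a chain $g(y,w)$ in which $t$ is fast exactly when $\sigma_{t-1}>\lambda\pi_m^2$, choosing $u_t$ as in Step 1. Let $(y^*,w^*)$ be its minimiser. For orthonormal $e_1,\dots,e_m\in\mathbb R^D$, define
$$f=g(y,w)+\tfrac12A_F^2\|y'-\nu w'\|^2,$$
$$\Psi(y,y')=\Big(\frac{\langle e_m,y'\rangle^2}{\pi_m^2}\,w^*,\ \ \frac{\pi_1}\nu e_1+\lambda\sum_{j<m}\langle e_j,y'\rangle^2e_{j+1}\Big).$$

Choose $e_j$ at the $j$th evaluation, orthogonal to the $y'$ parts of the first $j$ evaluation points. Choose any remaining $e_j$ at the end, orthogonal to all these parts. At the $j$th evaluation, the first component of $\Psi$ vanishes to first order, and the answer depends only on $e_1,\dots,e_j$. The objective does not involve the $e_j$. The answers are therefore again consistent.

The set $\mathcal S$ is the affine space $\{(y,w)=(y^*,w^*),\ y'=\nu w'\}$, and the positive Hessian eigenvalues lie in $[\mu_f,\beta_f]$. On $\mathcal M$, the equation $y'=\nu w'$ is triangular, with unique solution $y'=\sum_j\pi_je_j$. At this solution the first component of $\Psi$ equals $w^*$. So $\mathcal Z$ is a single point $z$, and
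$$\|z\|\le\delta/2+2\pi_1+2\pi_1/\nu\le\delta .$$

Since $\|w^*\|\le\lambda\pi_m^2/(1-r)$, we have $\|\mathrm D^2\Psi\|\le2\lambda/(1-r)+2\lambda\le Q$. Also $\mathrm D\Psi(0)=0$. The Hessian satisfies (5), by Lemma 3(1) and because $\sqrt{\mu_F}+\tau\le A_F\le\sqrt{\beta_F}-\tau$. For small $\delta$, Lemma 4 puts the whole spectrum of $H_z|V_z$ in $[\mu_F,\beta_F]$. In particular $V_z\cap\mathrm T_z\mathcal S=\{0\}$, so the instance is clean. As before, $\sigma_T\le\varepsilon$.

The fast indices form an initial run, so there are at most two joints. Moreover,
$$\lambda\pi_m^2\ge(\nu\lambda\pi_m)^2=(\nu\lambda\pi_1)^{2^m}.$$
If $t=0$ or $t$ is fast, it follows that $\ell_t\le2^m(L_0+C)\le(1+\eta)2^mL_0$ for small $\delta$. Hence $X\ge L-(1+\eta)2^mL_0$, and Lemma 3(3) gives the clean bound.

**Step 5. The case $\mu_F<\mu_f$.** Put $\chi=\mu_F/\mu_f$. Since $\kappa_F\le\kappa_f$, the interval $[\mu_F/\chi,\beta_F/\chi]$ lies in $[\mu_f,\beta_f]$, and it has the same ratio $\kappa_F$. Carry out Step 4 for this interval, with $\sigma_0$ and $\pi_1$ multiplied by $\sqrt\chi$. This changes only the constants $C$.

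Add a variable $x_3\in\mathbb R^{n_1}$ to the eliminated block, and set
$$\Pi(x_1,x_2,x_3)=\big(\sqrt\chi\,x_1+\sqrt{1-\chi}\,x_3,\ x_2\big),\qquad\tilde f=f\circ\Pi,\qquad\tilde\Psi(x_1)=\big(\Psi(\sqrt\chi\,x_1),\,0\big).$$
The matrix $\Pi$ has orthonormal rows, so it preserves the positive Hessian eigenvalues and the distance to the solution set. The new intersection is the point $(z_1/\sqrt\chi,z_2,0)$, whose norm is at most $\delta$.

We still have $\mathrm D\tilde\Psi(0)=0$ and $\|\mathrm D^2\tilde\Psi\|\le Q$. The new Hessian satisfies (5) for $[\mu_F,\beta_F]$, with $\sqrt\chi\,\tau$ in place of $\tau$. By Lemma 4 the new instance is clean for small $\delta$. Each call to $\tilde f$ or $\tilde\Psi$ can be simulated by one call to $f$ or $\Psi$ respectively, so the lower bound transfers. ∎

## C Supporting Lemmas

### C.1 Blocks and Stages

The first lemma covers two cases. In the *reduced case*, $\mathcal Y=\mathcal Z$ and $\mu,\beta,\rho,\theta$ carry the subscript $F$. In the *free case*, $\mathcal Y=\mathcal S$, the subscript is $f$, and we read $V_z$ as the whole space and $P_z$ as $I$. In both cases $\ker(H_z|V_z)=\mathrm T_z\mathcal Y$.

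**Lemma 1 (One Block).** *There are $C_1,\zeta>0$ with the following property. Let $\|x\|\le1/2$, let $z$ be a nearest point of $\mathcal Y$ to $x$, and let $P$ be an orthogonal projector. If $d=\|x-z\|\le\zeta$ and $\|P-P_z\|\le\zeta$, then the output $x^+$ of a block satisfies*
$$\|x^+-z\|\le\theta d+C_1\|(I-P)(x-z)\|.$$

*Proof.* Put $H=H_z$ and $\Gamma=1+(\beta_f+1)/\mu$. Choose $\zeta$ so that $(1+\Gamma^q)\zeta<1/2$, $\bar\omega:=\omega(\Gamma^q\zeta)\le1$, and
$$\Gamma^q\big[\zeta+q(\beta_f\zeta+\bar\omega)/\mu\big]\le\rho^q .$$
Let $z+e_j$ be the $j$th iterate, and write $\nabla f(z+e_j)=He_j+r_j$. Since $\alpha_j\le1/\mu$, induction gives $\|e_j\|\le\Gamma^jd$ and $\|r_j\|\le\bar\omega\|e_j\|$.

Define $\bar e_0=P_ze_0$ and $\bar e_j=(I-\alpha_jP_zH)\bar e_{j-1}$. Because $z$ is a nearest point, $e_0\perp\mathrm T_z\mathcal Y$. Thus $\bar e_0\in V_z$ is orthogonal to $\ker(H|V_z)$. The polynomial $\prod_j(1-\alpha_jt)$ is the normalised Chebyshev polynomial of $[\mu,\beta]$. Its modulus on that interval is at most $2/(\rho^q+\rho^{-q})$, so $\|\bar e_q\|\le2\rho^qd$.

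The differences satisfy
$$e_j-\bar e_j=(I-\alpha_jP_zH)(e_{j-1}-\bar e_{j-1})-\alpha_j(P-P_z)He_{j-1}-\alpha_jPr_{j-1},$$
with $\|e_0-\bar e_0\|\le\|(I-P)e_0\|+\zeta d$. Unrolling the recursion and using the choice of $\zeta$ gives
$$\|e_q-\bar e_q\|\le\Gamma^q\|(I-P)e_0\|+\rho^qd .$$
The claim follows with $C_1=\Gamma^q$. ∎

**Lemma 2 (One Stage).** *There is $C_2$ such that the following hold for small $\delta$, $a\le\delta$ and $\|x\|\le1/4$.*

1. *If $\operatorname{dist}(x,\mathcal S)\le a$, a free stage ends within $b$ of $\mathcal S$.*
2. *If $\operatorname{dist}(x,\mathcal Z)\le a$, a reduced stage ends within $b$ of $\mathcal Z$.*

*In both cases the stage ends within $C_2a$ of $x$.*

*Proof.* In a free stage, Lemma 1 shows that each block multiplies the distance $d$ by at most $\theta_f\le1/2$ and moves the point by at most $3d/2$. The total movement is at most $3a$, and item 1 follows.

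For a reduced stage, put
$$K=Q+2,\qquad C_2=5K+2,\qquad C_3=C_1\big(1+C_2+QC_2^2/2\big).$$
Let $x^0=(x_1,\psi)$. Let $x^i$ be the point after $i$ blocks, let $z^i$ be a nearest point of $\mathcal Z$, and put $d_i=\|x^i-z^i\|$. By (3), $d_0\le Ka$ and $\|x^0-x\|\le(K+1)a$. All iterates lie in the affine space $\mathcal A=x^0+\operatorname{graph}J$.

Consider any $z\in\mathcal Z$ with $\|z-x\|\le C_2a$. Taylor's theorem and (3) give
$$\operatorname{dist}(z,\mathcal A)\le\|\Psi(z_1)-\psi-J(z_1-x_1)\|\le C_3a^2/C_1 .$$
A unit vector in the graph of $J$ is within $\|J-\mathrm D\Psi(z_1)\|$ of $V_z$, and conversely. The identity $P-P_z=(I-P_z)P-P_z(I-P)$ therefore gives
$$\|P-P_z\|\le2(1+QC_2)a\le\zeta .$$
For $x^i\in\mathcal A$ we have $\|(I-P)(x^i-z)\|=\operatorname{dist}(z,\mathcal A)$.

The number of blocks is $k\le\lceil\log_2(1/a)\rceil$, so $(4k+2)C_3a\le1$ for small $\delta$. We prove by induction on $i\le k$ that
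$$d_i\le\theta_F^{\,i}Ka+2C_3a^2,\qquad\|x^i-x^0\|\le3Ka(1-2^{-i})+4iC_3a^2.\tag{4}$$
These bounds hold at $i=0$. If they hold at $i$, then $x^i$ and $z^i$ both lie within $C_2a$ of $x$. Lemma 1 then gives
$$\|x^{i+1}-z^i\|\le\theta_Fd_i+C_3a^2 .$$
This bounds $d_{i+1}$ and gives $\|x^{i+1}-x^i\|\le\frac32d_i+C_3a^2$, which proves (4) at $i+1$.

Finally, $\theta_F^{\,k}a\le b/L_0$ and $a^2\le b/L_0$. Hence $d_k\le(K+2C_3)b/L_0\le b$ for small $\delta$. ∎

### C.2 Chains with Two Speeds

Assume $[\mu_F,\beta_F]\subset[\mu_f,\beta_f]$. For $0<4\tau<\sqrt{\beta_F}-\sqrt{\mu_F}$, put
$$A_\bullet=\frac{\sqrt{\beta_\bullet}+\sqrt{\mu_\bullet}}2,\qquad B_\bullet=\frac{\sqrt{\beta_\bullet}-\sqrt{\mu_\bullet}}2-2\tau .$$
As $\tau\to0$, we have $B_\bullet/A_\bullet\to\rho_\bullet$. Fix $\tau$ so that $\gamma_\bullet\log(A_\bullet/B_\bullet)\le1+\eta/2$ for both subscripts. Choose $r<1$ and $C_4$ so that the four ratios $B_\bullet/A_\bullet$ and $\tau/A_\bullet$ lie in $[e^{-C_4},r]$.

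A *chain* consists of orthonormal vectors $u_1,\dots,u_T$ in $\mathbb R^D\times\mathbb R^D$. Each index $t$ has one of two types:

- *fast*, with $u_t\in\mathbb R^D\times\{0\}$ and $(A_t,B_t,\gamma_t)=(A_F,B_F,\gamma_F)$;
- *slow*, with $u_t\in\{0\}\times\mathbb R^D$ and $(A_t,B_t,\gamma_t)=(A_f,B_f,\gamma_f)$.

The first index of each maximal run of one type is a *joint*. At a joint we replace $B_t$ by $\tau$.

Put $\sigma_0=(1-r)\delta/2$, $\sigma_t=(B_t/A_t)\sigma_{t-1}$ and $\ell_t=\log(1/\sigma_t)$. With $\xi_0=\sigma_0$ and $\xi_t=\langle u_t,x\rangle$ for $t\ge1$, define
$$g(x)=\frac12\sum_{t=1}^T(A_t\xi_t-B_t\xi_{t-1})^2+\frac{A_F^2}2\Big(\|x\|^2-\sum_{t=1}^T\xi_t^2\Big).$$
Its only zero is $x^*=\sum_{t=1}^T\sigma_tu_t$, and $\|x^*\|\le\delta/2$.

**Lemma 3 (Properties of Chains).**

1. *The spectrum of $H=\nabla^2g$ lies in $[\mu_f,\beta_f]$, and*
$$\sqrt{\mu_F}+\tau\le\|H^{1/2}v\|\le\sqrt{\beta_F}-\tau\quad\text{for all unit vectors }v=(v_1,0).\tag{5}$$
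2. *If $x\perp u_i$ for all $i\ge t$, then $g(x)$ and $\nabla g(x)$ are determined by $x$ and the vectors and types of indices $1,\dots,t$.*
3. *Suppose that $\sigma_T\le\varepsilon\le\delta^2$. Let $T'$ be the first index with $\ell_{T'}\ge L$, and let $X$ be the sum of $\ell_t-\ell_{t-1}$ over slow $t\le T'$. If $X\ge u-C$ and there are at most $4L/L_0$ joints up to $T'$, then $T-1\ge(1-\eta)\mathcal T(u)$ for small $\delta$.*

*Proof.* (1) We have $g(x)=\frac12\|G(x-x^*)\|^2$. Here $Gu_t=A_tu_t-B_{t+1}u_{t+1}$, with the last term absent for $t=T$, and $G=A_FI$ on the orthogonal complement of the chain.

Let $G_0$ be obtained from $G$ by setting $B_t=0$ at the joints. Then $G-G_0$ is a weighted shift of norm at most $\tau$. On each run, $G_0$ is $A_\bullet I$ minus $B_\bullet$ times a shift. Its singular values there lie in
$$[A_\bullet-B_\bullet,\ A_\bullet+B_\bullet]=[\sqrt{\mu_\bullet}+2\tau,\ \sqrt{\beta_\bullet}-2\tau].$$
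The subspace $\mathbb R^D\times\{0\}$ is invariant under $G_0$ and contains no slow vectors. Both claims follow from $\big|\|Gv\|-\|G_0v\|\big|\le\tau\|v\|$.

(2) All residuals $A_i\xi_i-B_i\xi_{i-1}$ with $i>t$ vanish at $x$, as do all $\xi_i$ with $i\ge t$. Their squares contribute to neither the value nor the gradient.

(3) For small $\delta$ we have $\ell_0=L_0+C<L$. Using $X\ge0$ and $\gamma_f\ge\gamma_F$,
$$\sum_{t=1}^{T'}\gamma_t(\ell_t-\ell_{t-1})=\gamma_F(\ell_{T'}-\ell_0)+(\gamma_f-\gamma_F)X\ge\mathcal T(u)-C .$$
Each summand is at most $\gamma_fC_4$ at a joint and at most $1+\eta/2$ elsewhere. Hence
$$T-1\ge(1-\eta/2)\,\mathcal T(u)-CL/L_0 .$$
Since $\mathcal T(u)\ge\gamma_FL/2$, the claim follows for small $\delta$. ∎

**Lemma 4 (Tilting the Tangent Space).** *Let $0\preceq H\preceq\beta_fI$ satisfy (5). If $\|J\|\le\tau/(2\sqrt{\beta_f})$, then the spectrum of $H|\operatorname{graph}J$ lies in $[\mu_F,\beta_F]$.*

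*Proof.* Let $v=(y,Jy)$ be a unit vector, and put $v'=(y,0)/\|y\|$. Then
$$\|v-v'\|\le\|Jy\|+1-\|y\|\le2\|J\| .$$
So $\|H^{1/2}v\|$ differs from $\|H^{1/2}v'\|$ by at most $\tau$, and (5) gives $\mu_F\le v^\top Hv\le\beta_F$. ∎
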